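# An Exponential Lower Bound for Deterministic Newton-Type Methods on Lipschitz Stable Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard hypothesis in the local theory of Newton-type methods for the variational inequality problem (VIP) is that the solution set is Lipschitz continuous, with some modulus $\kappa$, under small constant perturbations. This paper shows that the hypothesis does not make the VIP tractable for deterministic algorithms. For one fixed nonmonotone affine mapping in each odd dimension $n\ge7$, and for every $\kappa\ge128$, a deterministic algorithm that sees the feasible set through projections and their generalized Jacobians needs at least
$$\max\{e^{(n-1)/976},\ (2^{-23}\kappa)^{(n-3)/16}\}-2$$
calls, in the worst case, to reduce the starting residual at all. The hard sets are defined by one convex inequality with a Lipschitz gradient, the problems have at most two solutions, and the starting point may be arbitrarily close to a solution. Grid search halves the residual with $(16\kappa+9)^n$ projections. In contrast, if the mapping is affine with a symmetric matrix of norm at most one and the problem is also strongly regular, the gradient method for the D-gap function halves a small residual with $2000\kappa^2$ projections in any dimension.

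**Key Words.** Variational inequality problems, Aubin property, strong regularity, generalized Hessian, D-gap function, oracle complexity.

## 1. Introduction

Consider a nonempty closed convex set $S\subseteq\Re^n$ with normal cone $N_S$ and projection operator $\Pi_S$, and a continuously differentiable mapping $F:\Re^n\to\Re^n$. Put
$$\mathrm{Sol}(q)=\{z\in S\mid q\in F(z)+N_S(z)\}.$$
The variational inequality problem (VIP) asks for a point of $\mathrm{Sol}(0)$. The quality of a point is measured by
$$\mathrm{res}(z)=\mathrm{dist}(0,F(z)+N_S(z)),$$
with $\mathrm{res}(z)=\infty$ for $z\notin S$.

Sun, Fukushima and Qi [21] developed Newton-type methods for the VIP that avoid linearized variational inequalities as subproblems. Their iterations use only projections, generalized Jacobians of $\Pi_S$, and linear systems or trust region subproblems. These methods minimize the D-gap function [18, 24]
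$$g=f_\alpha-f_\beta,\qquad f_\gamma(z)=\max_{y\in S}\Big\{\langle F(z),z-y\rangle-\frac\gamma2\|z-y\|^2\Big\},\qquad 0<\alpha<\beta. \tag{1.1}$$
The analysis in [21] assumes $C^2$ constraints, a constant rank condition and positive definite generalized Hessians. The present paper asks whether the same information suffices to solve every well-conditioned VIP efficiently.

We call the VIP **$\kappa$-stable** if $\mathrm{Sol}(0)\ne\emptyset$ and
$$\mathrm{dist}(z,\mathrm{Sol}(\tilde q))\le\kappa\|q-\tilde q\|\quad\text{whenever } z\in\mathrm{Sol}(q),\ \ \|q\|,\|\tilde q\|\le1/\kappa. \tag{1.2}$$
This is a uniform version of the Aubin property of $\mathrm{Sol}$, that is, of metric regularity of $F+N_S$. The modulus of metric regularity is a natural condition number, since its reciprocal is the distance to an irregular problem [2]. Local convergence of Newton-type methods is known under metric regularity, together with suitable smoothness or semismoothness [4, 5].

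If $\mathrm{Sol}$ is also locally single-valued, one has Robinson's strong regularity [20]. The two notions coincide for polyhedral sets [3]. Ma and Sun [13] recently extended this equivalence to $C^2$-cone reducible sets and showed that it fails for general convex sets. An earlier example for functions with Lipschitz gradients appears in [10]; see also [17]. We show that the difference between the two notions has an exponential effect on computational cost.

To make the lower bound apply widely, we allow a strong oracle. The *germ* of $S$ at $y$ is the class of all sets that coincide with $S$ in some neighborhood of $y$.

**Oracle.** A call specifies a continuous strongly monotone mapping $P:\Re^n\to\Re^n$. The answer consists of the unique $y\in S$ with $-P(y)\in N_S(y)$, and the germ of $S$ at $y$.

For $P(y)=y-z$, the answer determines the germ of $\Pi_S$ at $z$. It therefore gives $\Pi_S(z)$, its B-differential, Clarke Jacobian and coderivative, and all higher derivatives that exist. A deterministic algorithm is an arbitrary rule that selects the next call, or the output, from the earlier answers. It knows $F$, and all other computation is free.

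The lower bound uses the single mapping
$$F(x,\tau)=(-x,1),\qquad (x,\tau)\in\Re^{n-1}\times\Re. \tag{1.3}$$
For this mapping, odd $n\ge7$, $\kappa\ge128$ and a starting residual below $1/(5\kappa)$, the worst-case number of calls needed by a deterministic algorithm to halve the residual obeys the following bounds.

| Class of problems | Number of calls |
|---|---|
| $\kappa$-stable, with at most two solutions | at least $\max\{e^{(n-1)/976},(2^{-23}\kappa)^{(n-3)/16}\}-2$ |
| $\kappa$-stable | at most $(16\kappa+9)^n$ |
| $\kappa$-stable, and strongly regular for all $\Vert q\Vert<1/\kappa$ | at most $2000\kappa^2$ |

The first line is the main result. Together with the second, it shows that for large $\kappa$ the complexity is $\kappa^{\Theta(n)}$. Thus generalized Hessians improve on exhaustive search by at most a constant factor in the exponent.

Exponential lower bounds are known for Brouwer fixed points [6], but no regularity is assumed there. Dimension-dependent lower bounds for deterministic nonsmooth optimization [9] likewise concern general Lipschitz functions. Under (1.2), every point with a small residual is close to a solution, so a solution cannot be hidden far away. To our knowledge, no superpolynomial lower bound was known under metric regularity.

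The proof uses a resisting oracle in the sense of Nemirovski and Yudin [16]. Its answers imitate the unsolvable equation $|a|+\rho=0$, where $\rho>0$. The fold $a\mapsto|a|$ is the restriction to a line of a two-to-one, metrically regular gradient mapping of the plane. With that second coordinate, the equation becomes solvable. We hide the second coordinate from exponentially many calls by a random choice of coordinates, in the spirit of [8], followed by two nonlinear shears. Shears are a familiar tool for bi-Lipschitz extension; see [14]. Here they must also preserve the gradient structure, which is achieved through the interpolation theorem of Wells [23]. For the use of interpolation in worst-case analysis, see [22].

Section 2 collects four lemmas. Section 3 constructs a regular gradient mapping that imitates a fold on a large finite set. The lower bound is proved in Section 4, and the two upper bounds in Section 5.

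## 2. Preliminary lemmas

Throughout Sections 2–4, $m\ge2$ and $d=2m+2$. For $0<l\le L$, let $\mathcal A(l,L)$ be the set of symmetric $d\times d$ matrices with $m+1$ eigenvalues in $[l,L]$ and $m+1$ eigenvalues in $[-L,-l]$. By Weyl's inequalities, a symmetric perturbation of norm at most $\delta<l$ takes $\mathcal A(l,L)$ into $\mathcal A(l-\delta,L+\delta)$. The degree of a proper continuous mapping means its Brouwer degree.

We begin with a planar function of the same kind as the examples in [10, 13]. In polar coordinates $(a,b)=(r\cos\theta,r\sin\theta)$, let
$$\psi(a,b)=\tfrac12r^2\cos3\theta.$$

**Lemma 2.1** *The function $\psi$ is $C^1$, and it is $C^\infty$ away from the origin, where its Hessian has one eigenvalue in $[1,7/2]$ and one in $[-7/2,-1]$. The mapping $\nabla\psi$ is $7/2$-Lipschitz and has degree $-2$. Moreover,*
$$\|\nabla\psi(a,b)\|\ge\|(a,b)\|,\qquad \psi(a,0)=\tfrac12a|a|,\qquad\nabla\psi(a,0)=(|a|,0). \tag{2.1}$$

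**Proof.** In complex notation,
$$\nabla\psi=re^{i\theta}\big(\cos3\theta-\tfrac32i\sin3\theta\big).$$
This gives (2.1), continuity at the origin, and the winding number $1-3=-2$. Put $c=\cos3\theta$. In the orthonormal polar frame, the Hessian is
$$\begin{pmatrix}c&-\frac32\sin3\theta\\-\frac32\sin3\theta&-\frac72c\end{pmatrix}.$$
Its characteristic polynomial $\chi(\mu)=\mu^2+\frac52c\mu-\frac14(9+5c^2)$ satisfies
$$\chi(\pm1)=-\tfrac54(1\mp c)^2\le0,\qquad\chi(\pm\tfrac72)=\tfrac54(1\pm c)(8\mp c)\ge0.$$
The eigenvalue bounds and the Lipschitz bound follow. □

We use the following theorem of Wells [23]; see also [11]. Let $y_i\in\Re^d$ be finitely many distinct points, and let $\varphi_i\in\Re$, $\eta_i\in\Re^d$ and $L>0$ satisfy, for all $i,j$,
$$\varphi_j\le\varphi_i+\tfrac12\langle\eta_i+\eta_j,y_j-y_i\rangle+\frac L4\|y_i-y_j\|^2-\frac1{4L}\|\eta_i-\eta_j\|^2. \tag{2.2}$$
Then some function on $\Re^d$ with an $L$-Lipschitz gradient has value $\varphi_i$ and gradient $\eta_i$ at each $y_i$.

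**Lemma 2.2** *Suppose that finitely many distinct points $y_i$ and data $(\varphi_i,\eta_i)$ satisfy*
$$\varphi_j-\varphi_i=\tfrac12\langle\eta_i+\eta_j,y_j-y_i\rangle,\qquad\|\eta_i-\eta_j\|\le\tfrac1{11}\|y_i-y_j\|. \tag{2.3}$$
*Then, for all data $(\varphi_i',\eta_i')$ sufficiently close to $(\varphi_i,\eta_i)$, there is $p\in C^\infty(\Re^d)$ with $p(y_i)=\varphi_i'$, $\nabla p(y_i)=\eta_i'$ and $\|\nabla^2p\|\le1/10$ everywhere.*

**Proof.** Condition (2.2) holds with $L=1/11$. Mollify the resulting interpolant. This gives a smooth function whose Hessian has norm at most $1/11$, and whose values and gradients at the $y_i$ are as close as desired to $(\varphi_i,\eta_i)$.

Fix smooth cutoff functions with disjoint compact supports, the $i$-th being equal to one near $y_i$. Multiply each by the affine function that corrects the value and gradient at $y_i$ to $(\varphi_i',\eta_i')$, and add these products. The Hessian of the correction is bounded by a fixed constant times the largest error. Hence its norm is below $1/10-1/11$ when the errors are small. □

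The next lemma makes second-order information useless to the algorithm. It rotates a Hessian slowly on a logarithmic scale, as in the spiral mappings of John [7].

**Lemma 2.3** *Let $u$ be $C^\infty$ near $\bar x$, let $\nabla^2u(\bar x)$ and $J$ belong to $\mathcal A(l,L)$, and let $0<\delta<l$. For every sufficiently small $r>0$, one can modify $u$ smoothly inside the ball $B(\bar x,r)$ so that its Hessian lies in $\mathcal A(l-\delta,L+\delta)$ on this ball, and so that near $\bar x$ it equals*
$$u(\bar x)+\langle\nabla u(\bar x),x-\bar x\rangle+\tfrac12\langle x-\bar x,J(x-\bar x)\rangle.$$

**Proof.** Diagonalize $J$ and $\nabla^2u(\bar x)$ by matrices in $SO(d)$, with the eigenvalues in increasing order. Join the eigenvalues linearly and the orthogonal matrices by a smooth path. After reparametrization, this gives a smooth path $A:\Re\to\mathcal A(l,L)$ with $A(\theta)=J$ for $\theta\le0$ and $A(\theta)=\nabla^2u(\bar x)$ for $\theta\ge1$.

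Write $w=x-\bar x$, and let $R(w)$ be the remainder in the second-order Taylor formula for $u$. Take a smooth function $\chi$ that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. For $\Gamma\ge1$, replace $u$ by
$$u(\bar x)+\langle\nabla u(\bar x),w\rangle+\tfrac12\Big\langle w,A\Big(1+\frac1\Gamma\log\frac{\|w\|}r\Big)w\Big\rangle+\chi(\|w\|/r)R(w).$$
This equals $u$ for $\|w\|\ge r$ and the required quadratic for $\|w\|\le re^{-\Gamma}$.

The first two derivatives of the argument of $A$ are $O(\Gamma^{-1}\|w\|^{-1})$ and $O(\Gamma^{-1}\|w\|^{-2})$. So the Hessian of the third term is within $O(1/\Gamma)$ of a value of $A$. On the ball, the Hessian of the last term is $O(r)$. It remains to take $\Gamma$ large and $r$ small. □

**Lemma 2.4** *Let $Z\subset\Re^d$ be a closed set that is a Lipschitz image of $\Re^{d-2}$. Let $H:\Re^d\to\Re^d$ be Lipschitz, and suppose that outside $Z$ it is $C^\infty$ with $\|H'(x)^{-1}\|\le\mu$. Then, for all $x,v\in\Re^d$, there is $\tilde x$ with*
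$$H(\tilde x)=v,\qquad\|\tilde x-x\|\le\mu\|v-H(x)\|.$$

**Proof.** Suppose first that the segment $[H(x),v]$ misses $H(Z)$. In $\Re^d\setminus Z$, solve
$$\dot\xi(t)=H'(\xi(t))^{-1}(v-H(x)),\qquad\xi(0)=x.$$
Then $H(\xi(t))=H(x)+t(v-H(x))$, and the speed is at most $\mu\|v-H(x)\|$. If the maximal solution ended at a time $t\le1$, it would have a limit there. The image of this limit lies on the segment, so the limit is outside $Z$ and the solution could be continued. Thus $\tilde x=\xi(1)$ exists and has the required properties.

The sets $Z$ and $H(Z)$ have measure zero, and $H$ is a local diffeomorphism outside $Z$. Hence the points $x$ with $H(x)\notin H(Z)$ are dense. For such an $x$, the segment meets $H(Z)$ only if
$$v\in\{H(x)+t(H(z)-H(x))\mid t\ge1,\ z\in Z\}.$$
This set is a locally Lipschitz image of a subset of $\Re^{d-1}$, so it has measure zero. The conclusion therefore holds for a dense set of pairs $(x,v)$. The bound on $\tilde x$ allows passage to a convergent subsequence, which gives it for all pairs. □

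## 3. A regular gradient mapping that imitates a fold

Write $x=(a,x_+,x_-)\in\Re\times\Re^{m+1}\times\Re^m=\Re^d$, and put
$$u_0(x)=\tfrac12\big(a|a|+\|x_+\|^2-\|x_-\|^2\big),\qquad J=\mathrm{diag}(-1,I_{m+1},-I_m).$$
The range of $\nabla u_0$ is only a half-space. Let $X=\{x_i\}\subset\Re^d$ be a finite set containing the origin, and let $K$ be a number such that
$$K=1\ \text{ and }\ |X|\le e^{(m+1)/488},\qquad\text{or}\qquad K\ge16\ \text{ and }\ |X|\le(K/16)^{m/2}. \tag{3.1}$$

We first find coordinates in which one variable changes slowly on $X$. The quadratic part of $u_0$ is indefinite so that hyperbolic rotations can be used for this purpose. They produce the dependence on $K$ in (3.1).

**Lemma 3.1** *Under (3.1), there is a linear change of variables $Tx=(a,b,s,t)\in\Re\times\Re\times\Re^m\times\Re^m$ with $\|T\|=\|T^{-1}\|=K$ such that*
$$u_0(x)=\tfrac12a|a|+\tfrac12b^2+\langle s,t\rangle, \tag{3.2}$$
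*and such that the points $Tx_i=(a_i,b_i,s_i,t_i)$ satisfy*
$$|b_i-b_j|\le\tfrac1{11}\|(s_i-s_j,t_i-t_j)\|\quad\text{for all }i,j. \tag{3.3}$$

**Proof.** Let $U$ be a uniformly distributed orthogonal matrix of order $m+1$. Write $Ux_+=(b,c)\in\Re\times\Re^m$ and put
$$s=\frac K{\sqrt2}(c+x_-),\qquad t=\frac1{K\sqrt2}(c-x_-).$$
The norm identities and (3.2) hold for every $U$.

Fix a pair $i,j$, and denote the differences of their coordinates by $\Delta$. If $\Delta x_+=0$, then (3.3) is trivial. Otherwise, scale the difference so that $\|\Delta x_+\|=1$. Then $(\Delta b,\Delta c)$ is uniformly distributed on the unit sphere of $\Re^{m+1}$.

Suppose that $K=1$. Then $\|(\Delta s,\Delta t)\|^2\ge1-(\Delta b)^2$, so failure of (3.3) implies $|\Delta b|>1/\sqrt{122}$. The cap $\{\Delta b\ge\delta\}$ has probability at most $e^{-(m+1)\delta^2/2}$ [1, Lemma 2.2]. Thus the failure probability is at most $2e^{-(m+1)/244}$.

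Suppose that $K\ge16$, and put $\delta=16/K$. Failure of (3.3) implies
$$\|\Delta c+\Delta x_-\|<\delta|\Delta b|\le\delta.$$
Let $\omega_m$ be the area of the unit sphere of $\Re^{m+1}$. The density of $\Delta c$ on the unit ball of $\Re^m$ is $2/(\omega_m|\Delta b|)$. Hence the failure probability is at most
$$\frac2{\omega_m}\int_{\|y\|<\delta}\frac\delta{\|y\|}\,dy=\frac{2\omega_{m-1}}{(m-1)\omega_m}\delta^m\le\frac m{m-1}\delta^m\le2\delta^m.$$
Here we used $\omega_m\ge2\omega_{m-1}/m$, which holds because each hemisphere projects onto the unit ball.

In both cases, the failure probability is at most $2/|X|^2$. There are fewer than $|X|^2/2$ unordered pairs, so some $U$ works for all of them. □

**Theorem 3.1** *Under (3.1), there are a function $u:\Re^d\to\Re$ with a Lipschitz gradient, and a closed set $Z$ that is a Lipschitz image of $\Re^{d-2}$, with the following properties.*

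*(i) Near each $x_i\in X$,*
$$u(x)=u_0(x_i)+\langle\nabla u_0(x_i),x-x_i\rangle+\tfrac12\langle x-x_i,J(x-x_i)\rangle.$$

*(ii) Outside $Z$, the function $u$ is $C^\infty$ and $\nabla^2u\in\mathcal A(1/(2K^2),7K^2)$.*

*(iii) $\|\nabla u(x)\|\ge(\|x\|-\frac14)/(2K^2)$ for all $x$, and $\nabla u$ has degree $\pm2$.*

**Proof.** Use the coordinates of Lemma 3.1, and let $e$ be the unit vector of the $b$-axis. Put
$$y_i=(a_i,0,s_i,t_i),\qquad\xi_i=(|a_i|,b_i,t_i,s_i).$$
Thus $Tx_i=y_i+b_ie$, and $\xi_i$ is the gradient of the right-hand side of (3.2) at $Tx_i$. By (3.3), the points $y_i$ are distinct.

*Step 1: correcting the gradients.* For $\varepsilon\ge0$, let
$$w_\varepsilon(a,b,s,t)=\psi(a,b-\varepsilon)+\langle s,t\rangle.$$
By (2.1), $\nabla w_0(y_i)=\xi_i-b_ie$. The data $(0,b_ie)$ at the points $y_i$ satisfy (2.3), by (3.3) and because $e$ is orthogonal to $y_j-y_i$. Choose $\varepsilon\in(0,1/(80K^2)]$ sufficiently small. Lemma 2.2 then gives a smooth $p_1$ with $\|\nabla^2p_1\|\le1/10$ such that $u_1=w_\varepsilon+p_1$ satisfies
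$$u_1(y_i)=w_0(y_i),\qquad\nabla u_1(y_i)=\xi_i. \tag{3.4}$$
The affine subspace $Z_1=\{a=0,\ b=\varepsilon\}$ contains no $y_i$. Outside $Z_1$, the function $u_1$ is smooth and $\nabla^2u_1\in\mathcal A(0.9,3.6)$. Its gradient is $3.6$-Lipschitz on $\Re^d$.

*Step 2: correcting the positions.* The data $(\frac12b_i^2,b_ie)$ at the points $\xi_i$ also satisfy (2.3). If two of these points coincide, so do their data, and we keep one copy. Let $p_2$ be the smooth interpolant given by Lemma 2.2, and define
$$\Phi(y)=y+\nabla p_2(\nabla u_1(y)).$$
The second term is $0.36$-Lipschitz. Thus $\Phi$ is a bi-Lipschitz homeomorphism of $\Re^d$, and a smooth diffeomorphism outside $Z_1$. By (3.4), $\Phi(y_i)=Tx_i$. Define $u_2$ by
$$u_2(\Phi(y))=u_1(y)+\langle\xi,\nabla p_2(\xi)\rangle-p_2(\xi),\qquad\xi=\nabla u_1(y). \tag{3.5}$$
For $y\notin Z_1$, the derivative of the right-hand side in a direction $v$ is
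$$\langle\xi,v+\nabla^2p_2(\xi)\nabla^2u_1(y)v\rangle=\langle\xi,\Phi'(y)v\rangle.$$
Consequently,
$$\nabla u_2=\nabla u_1\circ\Phi^{-1} \tag{3.6}$$
almost everywhere. Since $u_2$ is locally Lipschitz and the right-hand side is continuous, $u_2$ is $C^1$ and (3.6) holds everywhere. For $y\notin Z_1$,
$$\nabla^2u_2(\Phi(y))=\big(\nabla^2u_1(y)^{-1}+\nabla^2p_2(\xi)\big)^{-1}\in\mathcal A(4/5,6),$$
because $1/3.6-0.1>1/6$ and $1/0.9+0.1<5/4$. By (3.4)–(3.6),
$$u_2(Tx_i)=w_0(y_i)+\tfrac12b_i^2=u_0(x_i),\qquad\nabla u_2(Tx_i)=\xi_i.$$

Put $u_3=u_2\circ T$ and $Z=T^{-1}\Phi(Z_1)$. The set $Z$ is closed, is a Lipschitz image of $\Re^{d-2}$, and misses $X$. The functions $u_3$ and $u_0$ have the same values and gradients on $X$. By Sylvester's law of inertia and the bounds on $T$,
$$\nabla^2u_3\in\mathcal A(4/(5K^2),6K^2)\quad\text{outside }Z. \tag{3.7}$$

*Step 3: growth and degree.* Since $0\in X$, we have $\nabla u_1(0)=0$ and $\Phi(0)=0$. Lemma 2.1 therefore gives
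$$\|\nabla w_\varepsilon(y)\|\ge\|y\|-\varepsilon,\qquad\|\nabla p_1(y)\|\le0.1\|y\|+3.5\varepsilon.$$
So $\nabla w_\varepsilon+\theta\nabla p_1$, $0\le\theta\le1$, is a proper homotopy. The mapping $\nabla w_\varepsilon$ is the product of a translate of $\nabla\psi$ and a linear isomorphism, and has degree $\pm2$. Hence $\nabla u_1$ and $\nabla u_3=T^T\circ\nabla u_1\circ\Phi^{-1}\circ T$ have degree $\pm2$.

We also have $\|\nabla u_1(y)\|\ge0.9\|y\|-5\varepsilon$ and $\|\Phi(y)\|\le1.36\|y\|$. It follows that
$$\|\nabla u_3(x)\|\ge\frac{\|x\|}{2K^2}-5\varepsilon\ge\frac{\|x\|}{2K^2}-\frac1{16K^2}. \tag{3.8}$$

*Step 4: prescribing the germs.* Apply Lemma 2.3 to $u_3$ at every $x_i$, with the bounds (3.7) and $\delta=1/(4K^2)$. Use disjoint closed balls of radius $r$ that miss $Z$, and call the result $u$. Then (i) and (ii) hold.

The gradients of $u$ and $u_3$ agree outside the balls and at their centers. They therefore differ by at most $14K^2r$ everywhere, and have the same degree. If $14K^2r\le1/(16K^2)$, then (3.8) gives (iii). □

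## 4. A lower bound for Newton-type methods

Let $n=d+1=2m+3$, let $F$ be given by (1.3), and let $K$ and $u$ be as in Theorem 3.1. Put $\sigma=1/(16K^4)$, and take $0<\rho\le\sigma/8$. Define
$$h(x)=\tfrac12\|x\|^2+\rho a+\frac{u(x)}{8K^2},\qquad S=\{(x,\tau)\mid h(x)\le\tau\}. \tag{4.1}$$
Define $h_0$ and $S_0$ in the same way with $u_0$ in place of $u$. Both $h$ and $h_0$ have Lipschitz gradients, and their Hessians lie between $\frac18I$ and $\frac{15}8I$ almost everywhere. In particular, both sets are closed and convex.

**Lemma 4.1** *The VIP on $S$ is $128K^4$-stable. For $\|q\|\le1/(128K^4)$, the set $\mathrm{Sol}(q)$ has at most two points.*

**Proof.** Note that $128K^4=8/\sigma$. Let $q=(q',q_n)$ satisfy $\|q\|\le\sigma/8$, and let $e_1$ be the unit vector of the $a$-axis. At a boundary point of $S$, the normal cone consists of the vectors $\lambda(\nabla h(x),-1)$ with $\lambda\ge0$. The last component of the inclusion defining $\mathrm{Sol}(q)$ excludes interior points and forces $\lambda=1-q_n\ge127/128$. Thus
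$$\mathrm{Sol}(q)=\{(x,h(x))\mid H_\lambda(x)=q'\},$$
where
$$H_\lambda(x)=\lambda\nabla h(x)-x=\lambda\rho e_1+\frac\lambda{8K^2}\nabla u(x)-q_nx. \tag{4.2}$$

By Theorem 3.1(ii), outside $Z$ the Jacobian of $H_\lambda$ has exactly $m+1$ negative eigenvalues. All its eigenvalues have absolute value at least $\lambda\sigma-\sigma/8\ge5\sigma/8$. So Lemma 2.4 applies with $\mu=8/(5\sigma)$, and $\mathrm{Sol}(q)$ is nonempty.

By Theorem 3.1(iii), the first and last terms on the right of (4.2) can be removed by a proper homotopy. Hence $H_\lambda$ has degree $\pm2$. Its Jacobian determinant has constant sign outside $Z$, so every value outside the null set $H_\lambda(Z)$ has exactly two preimages. If any value had three preimages, Lemma 2.4 would give three preimages for all nearby values, which is impossible.

Every solution satisfies
$$\sigma\big(\|x\|-\tfrac14\big)\le\rho+\frac{|q_n|\,\|x\|+\|q'\|}\lambda\le\frac\sigma8+\frac\sigma7(\|x\|+1),$$
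and hence $\|x\|\le1$. On the unit ball, $\|\nabla h\|\le\rho+15/8\le2$.

Now let $(x,h(x))\in\mathrm{Sol}(q)$, let $\|\tilde q\|\le\sigma/8$, and put $\tilde\lambda=1-\tilde q_n$. Then
$$\|H_{\tilde\lambda}(x)-\tilde q'\|\le2|q_n-\tilde q_n|+\|q'-\tilde q'\|\le\sqrt5\,\|q-\tilde q\|.$$
Lemma 2.4 gives $(\tilde x,h(\tilde x))\in\mathrm{Sol}(\tilde q)$ with $\|\tilde x-x\|\le\sqrt5\mu\|q-\tilde q\|$. Both $x$ and $\tilde x$ lie in the unit ball, so
$$\|(\tilde x,h(\tilde x))-(x,h(x))\|\le\sqrt5\,\|\tilde x-x\|\le\frac8\sigma\|q-\tilde q\|.$$
This is (1.2). □

**Lemma 4.2** *For the VIP on $S_0$, the residual attains its global minimum at the origin, where it equals $\rho/\sqrt{1+\rho^2}$.*

**Proof.** At any point of $S_0$, the elements of $F+N_{S_0}$ have the form $(\lambda\nabla h_0(x)-x,1-\lambda)$ with $\lambda\ge0$. If $|1-\lambda|\ge\rho$, the norm of this vector is at least $\rho$. Otherwise $\lambda/(8K^2)\ge\rho>|1-\lambda|$, and its first component is
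$$\lambda\rho+\frac{\lambda|a|}{8K^2}+(\lambda-1)a\ge\lambda\rho.$$
Its squared norm is then at least
$$\lambda^2\rho^2+(1-\lambda)^2\ge\frac{\rho^2}{1+\rho^2}.$$
Equality holds at the origin with $\lambda=1/(1+\rho^2)$. □

We can now prove the main theorem. Put
$$\Lambda(n,\kappa)=\max\{e^{(n-1)/976},\ (2^{-23}\kappa)^{(n-3)/16}\}.$$

**Theorem 4.1** *Let $n\ge7$ be odd, let $\kappa\ge128$ and $0<\rho\le1/\kappa$, and let $F$ be given by (1.3). For every deterministic algorithm making at most $\Lambda(n,\kappa)-2$ oracle calls, there is a set $S$ with the following properties.*

*(i) $S$ is the epigraph of a $\frac18$-strongly convex function with a $\frac{15}8$-Lipschitz gradient.*

*(ii) The VIP is $\kappa$-stable, and $\mathrm{Sol}(q)$ has one or two points for every $\|q\|\le1/\kappa$.*

*(iii) $\mathrm{res}(0)=\rho/\sqrt{1+\rho^2}$ and $\mathrm{dist}(0,\mathrm{Sol}(0))\le\kappa\rho$.*

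*(iv) The output of the algorithm, and every point returned by the oracle, have residual at least $\mathrm{res}(0)$.*

*The algorithm may know $F$, $\kappa$, $\rho$ and $N_S(0)$ in advance.*

**Proof.** If the first term in $\Lambda$ is at least as large as the second, put $K=1$. Otherwise put $K=(\kappa/128)^{1/4}$. In the latter case, $K>16$ and $\Lambda=(K/16)^{m/2}$. In both cases,
$$128K^4\le\kappa,\qquad\rho\le\sigma/8,$$
and every $X$ with $|X|\le\Lambda$ satisfies (3.1).

For $x\in\Re^d$, let $Q_x$ be the convex quadratic function with
$$Q_x(x)=h_0(x),\qquad\nabla Q_x(x)=\nabla h_0(x),\qquad\nabla^2Q_x=I+J/(8K^2).$$
Give the algorithm the cone $N_{S_0}(0)$, and answer its calls as follows. For a call $P$, find the point $y=(x,\tau)\in S_0$ with $-P(y)\in N_{S_0}(y)$. Return $y$ and the germ at $y$ of the epigraph of $Q_x$.

Let $X$ consist of the origin, the $x$-components of all returned points, and the $x$-component of the output. Then $|X|\le\Lambda$. Apply Theorem 3.1 to $X$, and define $S$ by (4.1).

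By Theorem 3.1(i), $h=Q_x$ near each $x\in X$. Therefore a point $y=(x,\tau)$ with $x\in X$ belongs to $S$ if and only if it belongs to $S_0$. In that case $N_S(y)=N_{S_0}(y)$, and the germ of $S$ at $y$ is that of the epigraph of $Q_x$.

Since each $P$ is strongly monotone, every answer given above is the unique correct answer for $S$. By induction, the algorithm makes the same calls on $S$ and produces the same output. The residuals for $S$ and $S_0$ agree at the origin, at the returned points and at the output.

Assertion (i) was noted after (4.1), and (ii) follows from Lemma 4.1. Lemma 4.2 gives (iv) and the first part of (iii). The second part of (iii) follows from (1.2). □

The construction also gives a lower bound for semismooth equations, with regularity on the whole space.

**Corollary 4.1** *Let $d\ge6$ be even and $\kappa\ge128$. Consider a deterministic algorithm that receives the germ of an unknown mapping $H:\Re^d\to\Re^d$ at no more than $\Lambda(d+1,\kappa)-2$ points of its choice. There is a semismooth, $1$-Lipschitz gradient mapping $H$ such that every value has at most two preimages,*
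$$\mathrm{dist}(x,H^{-1}(v))\le\kappa\|H(x)-v\|\quad\text{for all }x,v\in\Re^d,$$
*and the output $\hat x$ satisfies $\|H(\hat x)\|\ge\|H(0)\|>0$.*

**Proof.** Choose $K$ as above and $\rho=1/\kappa$. Answer a call at $x$ with the germ of $\nabla Q_x-\mathrm{id}$. Let $X$ consist of the origin, the called points and the output. Then these answers are correct for the mapping $H=H_1$ in (4.2).

This mapping is $7/8$-Lipschitz. The proof of Lemma 4.1 gives the estimate and the number of preimages. On $X$, the first component of $H$ is $\rho+|a|/(8K^2)\ge\rho=\|H(0)\|$.

Finally, $\nabla\psi$ is semismooth because it is Lipschitz, positively homogeneous and smooth away from the origin. Semismoothness is preserved by sums, compositions and inversion of bi-Lipschitz homeomorphisms [15]. By (3.6), $\nabla u_3$ is semismooth, and Step 4 changes it only smoothly and away from $Z$. □

**Remark 4.1.** Theorem 4.1 applies to the generalized Newton and trust region methods of [21], with any deterministic rule for their choices. The constraint is quadratic near every projection they compute, so their generalized Hessians are well defined throughout the run. The theorem does not conflict with local superlinear convergence results such as [5, 19, 21]. It shows that $\kappa$ does not control the size of the neighborhood in which fast convergence begins.

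**Remark 4.2.** The answers in the proof do not depend on $X$. Suppose that an algorithm uses at most $\ell$ random bits and $\nu$ calls, where $2^\ell(\nu+2)\le\Lambda(n,\kappa)$. Collecting the points from all its runs into $X$ gives one set $S$ on which every run fails. The complexity of algorithms with unrestricted randomization is not settled here.

## 5. Upper bounds and the role of strong regularity

In this section $n$ and $S$ are arbitrary, and $F$ is $1$-Lipschitz. The normal map
$$E(w)=F(\Pi_S(w))+w-\Pi_S(w)$$
is then $2$-Lipschitz, and
$$E(w)=q\iff w=z-F(z)+q\ \text{ for some }z\in\mathrm{Sol}(q). \tag{5.1}$$
In (5.1), necessarily $z=\Pi_S(w)$. In particular, $\mathrm{res}(\Pi_S(w))\le\|E(w)\|$.

**Theorem 5.1** *Suppose that $F$ is $1$-Lipschitz and the VIP is $\kappa$-stable. Given $z\in\mathrm{Sol}(q)$ and $q$, with $\|q\|\le1/\kappa$, one can find a point of residual at most $\|q\|/2$ with at most $(16\kappa+9)^n$ projections.*

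**Proof.** We may assume $q\ne0$. By (1.2) and (5.1), $E$ has a zero in the ball of radius $(2\kappa+1)\|q\|$ about $z-F(z)+q$. By the usual volume argument, this ball has a $\|q\|/4$-net with at most $(1+8(2\kappa+1))^n$ points. At one of them, $\|E\|\le\|q\|/2$. □

We now add strong regularity in the following form.

**(SR)** For every $\|q\|<1/\kappa$ and $z\in\mathrm{Sol}(q)$, the mapping $\mathrm{Sol}$ has a single-valued localization around $(q,z)$.

**Lemma 5.1** *Suppose that the VIP is $\kappa$-stable and satisfies (SR). If $\|E\|<1/\kappa$ on a segment $[w_1,w_2]$, then*
$$\|\Pi_S(w_1)-\Pi_S(w_2)\|\le\kappa\|E(w_1)-E(w_2)\|.$$

**Proof.** Let $B$ be the open ball of radius $1/\kappa$ about the origin. By (1.2), the localizations in (SR) are locally $\kappa$-Lipschitz. By (5.1), $E$ is a local homeomorphism on $E^{-1}(B)$, with $(2\kappa+1)$-Lipschitz local inverses.

Every segment in $B$ starting at $E(w_1)$ can therefore be lifted from $w_1$. Indeed, a partial lift has bounded speed, so it has a limit and can be continued. Covering a lift by finitely many local inverses shows that its endpoint depends continuously on the endpoint of the segment. We obtain a continuous $W:B\to\Re^n$ with $E\circ W=\mathrm{id}$ and $W(E(w_1))=w_1$.

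The set of $w\in[w_1,w_2]$ with $W(E(w))=w$ is closed. It is relatively open by local injectivity of $E$, so it contains $w_2$. Finally, $\Pi_S\circ W$ is locally $\kappa$-Lipschitz on the convex set $B$, and hence $\kappa$-Lipschitz. □

Linear convergence of descent methods for the D-gap function is known under strong monotonicity and restricted forms of it; see [12] and its references. The next theorem allows indefinite matrices, and includes the mapping (1.3).

**Theorem 5.2** *Let $F(z)=Mz+c$, where $M$ is symmetric and $\|M\|\le1$. Suppose that the VIP is $\kappa$-stable with $\kappa\ge1$ and satisfies (SR). Take $\alpha=1$ and $\beta=2$ in (1.1). If $\mathrm{res}(z^0)<1/(5\kappa)$, then the iteration*
$$z^{k+1}=z^k-\tfrac1{16}\nabla g(z^k)$$
*satisfies*
$$\mathrm{res}\big(\Pi_S(z^k-\tfrac12F(z^k))\big)\le3e^{-k/(512\kappa^2)}\,\mathrm{res}(z^0).$$
*In particular, $2000\kappa^2$ projections suffice to halve the residual.*

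**Proof.** For $\gamma=1,2$, the maximizer in (1.1) is $y_\gamma=\Pi_S(z-F(z)/\gamma)$. Put
$$r_\gamma=z-y_\gamma,\qquad w_\gamma=y_\gamma+\gamma r_\gamma-F(z).$$
Since $\gamma r_\gamma-F(z)\in N_S(y_\gamma)$, we have
$$\Pi_S(w_\gamma)=y_\gamma,\qquad E(w_\gamma)=(\gamma I-M)r_\gamma,\qquad w_2-w_1=r_2.$$
Substituting each maximizer into the other maximization gives
$$\tfrac12\|r_2\|^2\le g(z)\le\tfrac12\|r_1\|^2. \tag{5.2}$$
Because $M$ is symmetric, $\nabla f_\gamma(z)=F(z)+(M-\gamma I)r_\gamma$. Hence
$$\nabla g(z)=E(w_2)-E(w_1)=r_1+(2I-M)(y_1-y_2). \tag{5.3}$$
The mappings $r_1$ and $r_2$ are Lipschitz with constants $3$ and $5/2$. So $\nabla g$ is Lipschitz with constant $2\cdot3+3\cdot\frac52<16$.

Nonexpansiveness of $\Pi_S$ gives $\|r_1(z^0)\|\le\mathrm{res}(z^0)$. If $g(z)\le g(z^0)$, then (5.2) yields $\|r_2\|\le\mathrm{res}(z^0)$. On the segment $[w_1,w_2]$, we therefore have
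$$\|E\|\le\|E(w_2)\|+2\|r_2\|\le5\|r_2\|<1/\kappa.$$
Lemma 5.1 and (5.3) now give
$$\|y_1-y_2\|\le\kappa\|\nabla g(z)\|,\qquad\|r_1\|\le(1+3\kappa)\|\nabla g(z)\|.$$
Thus $g(z)\le8\kappa^2\|\nabla g(z)\|^2$ on this level set. By the descent lemma and induction,
$$g(z^{k+1})\le g(z^k)-\tfrac1{32}\|\nabla g(z^k)\|^2\le\Big(1-\frac1{256\kappa^2}\Big)g(z^k).$$
The stated estimate follows from $\mathrm{res}(y_2)\le3\|r_2\|\le3\sqrt{2g}$. Each iteration uses two projections, and $k=\lceil918\kappa^2\rceil$ halves the residual. □

**Remark 5.1.** For $C^2$-cone reducible sets, the Aubin property implies strong regularity [13], so (SR) follows from $\kappa$-stability. These sets include those defined by finitely many $C^2$ convex inequalities with linearly independent active gradients. Consider, in particular, the $\kappa$-stable problems with the mapping (1.3) and one convex constraint $h(x)\le\tau$, started at a residual below $1/(5\kappa)$. If $h$ is $C^2$, the residual can be halved with $O(\kappa^2)$ projections. If $h$ is only known to have a Lipschitz gradient, deterministic algorithms need $\kappa^{\Omega(n)}$ calls for large $\kappa$ and odd $n\ge7$, even when every generalized Hessian is available.

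## References

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.

[2] A.L. Dontchev, A.S. Lewis and R.T. Rockafellar, The radius of metric regularity, *Transactions of the American Mathematical Society*, 355 (2003), 493–517.

[3] A.L. Dontchev and R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM Journal on Optimization*, 6 (1996), 1087–1105.

[4] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.

[5] H. Gfrerer and J.V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, arXiv:2106.00519.

[6] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity*, 5 (1989), 379–416.

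[7] F. John, Rotation and strain, *Communications on Pure and Applied Mathematics*, 14 (1961), 391–413.

[8] W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemporary Mathematics*, 26 (1984), 189–206.

[9] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, *Proceedings of the 36th Conference on Learning Theory*, 2023.

[10] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, 2002.

[11] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geometric and Functional Analysis*, 19 (2009), 1101–1118.

[12] M.H. Li, K.W. Meng and X.Q. Yang, Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, arXiv:2212.02759.

[13] J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.

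[14] S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn, Nonlinear dimension reduction via outer bi-Lipschitz extensions, *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.

[15] F. Meng, D. Sun and G. Zhao, Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization, *Mathematical Programming*, 104 (2005), 561–581.

[16] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] W. Ouyang and A. Milzarek, From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.

[18] J.M. Peng, Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming*, 78 (1997), 347–355.

[19] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, *Mathematics of Operations Research*, 18 (1993), 227–244.

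[20] S.M. Robinson, Strongly regular generalized equations, *Mathematics of Operations Research*, 5 (1980), 43–62.

[21] D. Sun, M. Fukushima and L. Qi, A computable generalized Hessian of the D-gap function and Newton-type methods for variational inequality problems, in *Complementarity and Variational Problems: State of the Art*, M.C. Ferris and J.S. Pang, eds., SIAM, 1997.

[22] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, 161 (2017), 307–345.

[23] J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *Journal of Differential Geometry*, 8 (1973), 135–152.

[24] N. Yamashita, K. Taji and M. Fukushima, Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, 92 (1997), 439–456.
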